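\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Spre}{S_{\mathrm{pre}}}
\newcommand{\Spost}{S_{\mathrm{post}}}
\newcommand{\att}{\tau_{\mathrm{ATT}}}
\newcommand{\did}{\widehat{\tau}_{\mathrm{DD}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Conditional Extrapolation under Stationary Gaussian\\ Violations of Parallel Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

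\begin{document}
\maketitle

\begin{abstract}
A difference-in-differences (DID) study is often reported only if its pre-trends are small.
Mikhaeil and Harshaw support this practice by assuming that small pre-treatment violations of parallel trends bound the post-treatment violations.
We prove a probabilistic form of this assumption when the violations are a centered stationary Gaussian sequence with arbitrary, unknown autocovariance.
Suppose that there are $K$ pre-treatment violations and one post-treatment period, and that a test compares their weighted root mean square with a threshold $M$.
Let the weight at lag $j$ be proportional to $j^{-\theta}$, and let $q$ be the probability of passing.
If $1/2<\theta<1$, then conditional on passing, the absolute DID error is stochastically dominated by that of a centered normal variable with standard deviation $C_\theta\,q^{-1/K}M$.
Thus selection costs only a constant factor even when passing is exponentially rare.
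The resulting interval has optimal order among bounded-length reporting rules, even those designed for independent violations.
For $\theta<1/2$, which includes the usual equal weights, the guarantee fails: for $q\ge e^{-K}$ the necessary inflation has exact order $\{\log(e/q)\}^{(1-2\theta)/4}$.
With suitable exponential weights, the standard deviation can be taken to be $(1+o(1))M$ when $\log(1/q)=o(\sqrt K)$.
We also give versions for longer post-treatment periods.
\end{abstract}

\section{Introduction}

A difference-in-differences (DID) estimate is only as accurate as the parallel trends assumption behind it.
Because post-treatment violations of that assumption are never observed, researchers look at the pre-treatment violations and proceed if these are small.

\citet{MH} make the underlying reasoning explicit.
Their \emph{conditional extrapolation assumption} says that if the severity $\Spre$ of the pre-treatment violations is at most a threshold $M$, then the post-treatment severity satisfies $\Spost\le\Spre$.
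Their sensitivity analysis weakens the conclusion to $\Spost\le\gamma\Spre$.
The assumption is taken as a primitive, and the analyst must supply both the severity measure and the factor $\gamma$.

There is a reason to doubt any assumption of this kind.
If violations arise from random shocks, then a design may pass the test by luck, and its violations will regress to their usual size after treatment.
Under serial correlation, a few lucky shocks can produce a long stretch of flat pre-trends.
A reader who sees only the designs that passed knows neither the correlation nor how lucky they were.

In this paper, we determine how large this effect can be when the violations form a centered stationary Gaussian sequence.
No mixing condition, parametric model or variance bound is imposed, and all bounds hold in finite samples.
An informal version of the main result is as follows.

\begin{informal}[Informal]
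Let the violations be centered, stationary and Gaussian, with $K$ observed before treatment and $H\le K$ periods after it.
Measure severity by a root mean square with weight proportional to $j^{-\theta}$ at lag $j$, where $0\le\theta<1$.
If $\theta>1/2$, then one factor $\gamma$, depending only on $\theta$ and $\alpha$, gives
\[
\Pr(\Spost\le\gamma\Spre\mid\Spre\le M)\ge1-\alpha
\]
for every autocovariance and every threshold that is passed with probability at least $e^{-K/H}$.
If $\theta<1/2$, then no such factor exists.
\end{informal}

We find the exact order of the failure for $\theta<1/2$.
We also show that, for $H=1$, the dependence on the passing probability obtained for $\theta>1/2$ is unavoidable even under independence.
In this sense, arbitrary serial correlation makes inference after a preliminary test harder by only a constant factor.

\subsection{Illustration}

Take $K=20$ and $H=1$, and consider a design that passes the test with probability $0.01$.
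If the violations are independent normal variables and the weights are equal, then their standard deviation is about $1.56M$.
Passing carries no information on the next violation, so the DID error also has standard deviation $1.56M$ among the studies that pass.
With the weights of Proposition~\ref{prop:explicit} and the same passing probability, the error is dominated by a normal variable with standard deviation $2.48M$ under \emph{every} centered stationary Gaussian law.

Stationarity alone gives no such protection.
Repeat the block $(1,\dots,1,B)$ of length $K+1$, where $B>1$, and apply a uniform random shift and a random sign.
With $M=1$, this stationary sequence passes with probability $1/(K+1)$.
Whenever it passes, the next violation has magnitude $B$, which is arbitrary.

\subsection{Related Work}

\citet{Roth} shows that preliminary tests can worsen the bias and coverage of conventional DID inference.
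\citet{MP} and \citet{RR} bound post-treatment violations in terms of pre-treatment ones, and \citet{MH} make such a bound conditional on small pre-trends.
In these papers the violations are fixed parameters, and the link between the two periods is assumed.
The conditional coverage theorem of \citet{MH} applies under a separation condition, which makes the passing probability tend to one.
\citet{CD} prove conditional validity under an exact null of correct specification.
Our probabilities are taken over the violations, so our results complement these theorems and do not contradict them.

\citet{KR} treat the violations as random, with a specified or estimated prior.
Another line of work, surveyed by \citet{AFW}, uses past errors as a reference distribution \citep{Andrews,CWZ}.
The closest in setting is \citet{dC}, who ranks the post-treatment differential trend among the pre-treatment ones and obtains asymptotic validity for stationary ergodic sequences.
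\citet{BP} give finite-sample coverage bounds in terms of dependence coefficients.
These coverage guarantees are unconditional, and an unconditional error rate $\alpha$ yields only $\alpha/q$ after conditioning on an event of probability $q$.
We are not aware of an earlier sharp analysis of the conditional problem over all Gaussian autocovariances.

Our proof builds a prediction filter from the trigonometric polynomial in the spectral estimator of \citet{Capon}.
\citet{Avron} bound prediction variances in terms of an effective dimension, uniformly over spectral measures.
\citet{OHJN} study one-sided filters of small norm.
The quadratic term in Lemma~\ref{lem:poly} is an analogue of endpoint inequalities for exponential sums \citep{Kos,Erdelyi}.
The main ingredient that we add is the square-root decay in that lemma, which produces the threshold $\theta=1/2$.

\section{Preliminaries}

\subsection{Causal Estimand and Estimator}

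Two groups are observed at times $1,\dots,T$, and one is treated from a fixed time $t_0$ onward.
Let $G^{(t)}$ be the observed difference between their mean outcomes, and let $G^{(t)}(0)$ be the difference that would have been observed without treatment.
Thus $G^{(t)}=G^{(t)}(0)+\tau^{(t)}\mathbf 1[t\ge t_0]$.
Put $K=t_0-2$ and $H=T-t_0+1$.
Throughout, $1\le H\le K$.
The estimand and its estimator are
\[
\att=\frac1H\sum_{t=t_0}^T\tau^{(t)},
\qquad
\did=\frac1H\sum_{t=t_0}^T\bigl(G^{(t)}-G^{(t_0-1)}\bigr).
\]
The \emph{iterative violations} are $R^{(t)}=G^{(t)}(0)-G^{(t-1)}(0)$ for $t\ge2$.
They include any sampling noise in the group means, so the first $K$ of them are observed.
The last $H$ determine the error:
\[
\did-\att=\frac1H\sum_{h=1}^H(H-h+1)\,R^{(t_0-1+h)}.
\]

\begin{assumption}[Stationary Gaussian Violations]\label{a:stat}
The variables $R^{(2)},\dots,R^{(T)}$ are consecutive terms of a centered stationary Gaussian sequence with variance $\sigma^2>0$.
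\end{assumption}

The assumption allows long memory, cycles, a unit root in the levels, and a linear differential trend with a centered Gaussian slope.
It excludes a nonzero mean and a treatment date chosen in response to the violations.

\subsection{The Preliminary Test}

For weights $w_1\ge\dots\ge w_K>0$ that sum to one, define
\[
\Spre=\Bigl(\sum_{j=1}^Kw_j\,\bigl(R^{(t_0-j)}\bigr)^2\Bigr)^{1/2},
\qquad
\Spost=\Bigl(\frac1H\sum_{t=t_0}^T\bigl(R^{(t)}\bigr)^2\Bigr)^{1/2}.
\]
Equal weights give the severities of \citet{MH} with their parameter $p=2$.
As they observe, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:kappa}
|\did-\att|\le\kappa\,\Spost,
\qquad
\kappa=\Bigl(\frac1H\sum_{h=1}^Hh^2\Bigr)^{1/2}.
\end{equation}
The test passes if $\Spre\le M$, where $M>0$ is fixed in advance.
The \emph{passing probability} is
\[
q=\Pr(\Spre\le M)\in(0,1).
\]

We write $Z$ for a standard normal variable and define $z_\alpha$ by $\Pr(|Z|>z_\alpha)=\alpha$.
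The letters $C$ and $c$ denote positive constants that depend only on their subscripts and may change from line to line.
Proofs are given in the appendix.

\section{The Conditional Extrapolation Theorem}

In this section, we bound the post-treatment violations among the studies that pass.

\subsection{Extrapolating from the Threshold}

\begin{definition}\label{def:scale}
The design \emph{extrapolates at scale} $\Lambda$ if, for every nondecreasing convex function $\Psi\ge0$ and every $x\ge0$,
\begin{align*}
\E\bigl[\Psi(\Spost^2)\bigm|\Spre\le M\bigr]&\le\E\bigl[\Psi(\Lambda^2Z^2)\bigr],\\
\Pr\bigl(|\did-\att|>x\bigm|\Spre\le M\bigr)&\le\Pr(\kappa\Lambda|Z|>x).
\end{align*}
\end{definition}

Under Assumption~\ref{a:stat}, every design extrapolates at scale $\sigma$, by the inequality of \citet{Sidak}.
This does not help the analyst, because $\sigma$ is unknown and may be far larger than $M$.
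Our main result replaces $\sigma$ by $M$.
Let $\nu_1=1$ and $\nu_h=4h$ for $h\ge2$, and put
\[
\rho_\theta(q)=
\begin{cases}
\{\log(e/q)\}^{(1-2\theta)/4},&0\le\theta<1/2,\\
\{1+\log\log(e/q)\}^{1/2},&\theta=1/2,\\
1,&1/2<\theta<1.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{a:stat} holds and $w_j\propto j^{-\theta}$ with $0\le\theta<1$.
For every $M>0$, the design extrapolates at scale
\[
\Lambda=C_\theta\,\rho_\theta(q)\,q^{-\nu_H/K}\min(M,\sigma).
\]
In particular, it extrapolates at scale $C_\theta M$ whenever $\theta>1/2$ and $q\ge e^{-K/H}$.
\end{theorem}

The proof has three steps.
We first replace conditioning by a Gaussian change of measure, under which variances are errors of prediction from noisy pre-treatment data.
We then construct a predictor by spectral factorization.
Finally, we bound the sum of its squared coefficients beyond lag $t$ by a multiple of $t^{-1/2}$, uniformly over the spectrum.
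The noise at lag $t$ has variance proportional to $t^\theta$.
For $\theta>1/2$ the bound is governed by distant lags, where it is of order $M^2$.

\subsection{Sharp and Explicit Constants}

The constant $C_\theta$ produced by the proof is large.
We give two complements.
The first has leading constant one over a smaller range of $q$.

\begin{theorem}\label{thm:exp}
Suppose that Assumption~\ref{a:stat} holds and $w_j\propto(1+K^{-3/4})^{-j}$.
If
\[
\Delta=HK^{-1/4}\sqrt{\log(e/q)}\le1,
\]
then the design extrapolates at scale $(1+C\Delta)M$.
\end{theorem}

For fixed $H$ and $\log(1/q)=o(\sqrt K)$, this gives $\E[\Spost^2\mid\Spre\le M]\le(1+o(1))M^2$, uniformly over autocovariances.
Independent violations with $\sigma=M$ show that the leading constant cannot be reduced.

The second complement has no unspecified constant, at the price of a factor of order $\sqrt{\log K}$.
Let $A_K=\sum_{j=1}^K1/\min(2j,K)$, and let $r_K(q)>1$ solve $\log r+1/r-1=(2/K)\log(1/q)$.

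\begin{proposition}\label{prop:explicit}
Suppose that Assumption~\ref{a:stat} holds, $H=1$ and $w_j\propto1/\min(2j,K)$.
For every $M>0$, the design extrapolates at scale $\sqrt{A_K\,r_K(q)}\;M$.
\end{proposition}

\section{Choosing the Severity Measure}

The assumption of \citet{MH} compares $\Spost$ with the realized severity $\Spre$, which may be much smaller than $M$.
In this section, we find the value of their sensitivity parameter that Assumption~\ref{a:stat} supports.

For weights $w_j\propto j^{-\theta}$, let $\Gamma_\theta(q_0,\alpha)$ be the infimum of all $\gamma$ such that
\[
\Pr(\Spost>\gamma\Spre\mid\Spre\le M)\le\alpha
\]
for every law satisfying Assumption~\ref{a:stat} and every $M$ with $q\ge q_0$.

\begin{theorem}\label{thm:phase}
Let $0<\alpha<1$, $0\le\theta<1$ and $e^{-K/H}\le q_0<1$.
If $\theta\ne1/2$, then
\[
c_{\theta,\alpha}\,\rho_\theta(q_0)\le\Gamma_\theta(q_0,\alpha)\le C_{\theta,\alpha}\,\rho_\theta(q_0).
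\]
If $\theta=1/2$, then $1\le\Gamma_\theta(q_0,\alpha)\le C_\alpha\,\rho_\theta(q_0)$.
\end{theorem}

With equal weights, the required factor is of order $\{\log(e/q_0)\}^{1/4}$.
It grows slowly, but it is unbounded, and a longer pre-treatment period does not remove it.
The lower bound comes from smooth violations.
When these are forced to be small on average, they remain large near the ends of the window, and one of the ends is the treatment date.
Weights with $\theta>1/2$ put enough mass near that date to prevent this.

\section{Conditionally Valid Inference}

\subsection{Confidence Intervals}

The analyst does not know $q$, and so chooses a floor $q_0$.
The following is immediate from Theorems~\ref{thm:main} and~\ref{thm:phase} and from~\eqref{eq:kappa}.

\begin{corollary}\label{cor:ci}
Suppose that Assumption~\ref{a:stat} holds, $w_j\propto j^{-\theta}$ with $1/2<\theta<1$, and $q\ge q_0$.
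Conditional on passing, the interval
\begin{equation}\label{eq:ci}
\did\pm C_\theta\,z_\alpha\,\kappa\,q_0^{-\nu_H/K}M
\end{equation}
contains $\att$ with probability at least $1-\alpha$.
If $q\ge e^{-K/H}$, the same holds for $\did\pm C_{\theta,\alpha}\,\kappa\,\Spre$.
\end{corollary}

Neither interval uses a covariance estimate or a separation condition.
Both remain valid when $\sigma>M$, so that the violations are typically larger than the threshold.
Theorem~\ref{thm:exp} and Proposition~\ref{prop:explicit} give intervals $\did\pm z_\alpha\kappa\Lambda$ in the same way.

\subsection{Comparison to Alternative Procedures}

Let $H=1$.
A \emph{reporting rule of half-length $B$} consists of a measurable acceptance region for the pre-treatment violations and an interval of length at most $2B$, reported upon acceptance.
The interval may be any measurable function of those violations and $\did$.

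\begin{theorem}\label{thm:opt}
Let $0<q_0\le1/2$.
Suppose that a reporting rule accepts independent $\mathcal N(0,1)$ violations with probability at least $1/2$.
Suppose also that it has conditional coverage at least $1-\alpha$, for every fixed $\att$, under each independent $\mathcal N(0,\sigma^2)$ law that it accepts with probability at least $q_0$.
Then $B\ge z_\alpha(2q_0)^{-1/K}$.
\end{theorem}

With $M=\sqrt2$, our test meets the acceptance requirement by Markov's inequality.
The interval~\eqref{eq:ci} is therefore optimal up to a factor that does not depend on $\alpha$, $q_0$ or $K$.

\subsection{Probability of Invalid Reporting}

For the interval~\eqref{eq:ci} and every law satisfying Assumption~\ref{a:stat}, considering the cases $q\ge q_0$ and $q<q_0$ gives
\[
\Pr(\text{the test passes and the interval misses }\att)\le\alpha\Pr(\text{the test passes})+q_0.
\]
This inequality can be summed over $n$ prespecified outcomes or control groups that each satisfy the assumption, however they depend on one another.
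The expected number of incorrect reports is at most $\alpha$ times the expected number of reports, plus $nq_0$.
Taking $q_0=e^{-K/H}$ costs a factor of at most $e^4$ in width, and makes the last term negligible for $n\ll e^{K/H}$.

\section{Conclusion}

For centered stationary Gaussian violations, conditional extrapolation can be proved, provided that the severity measure gives enough weight to recent periods.
Several questions remain.
At $\theta=1/2$, our bounds differ by the square root of an iterated logarithm.
The comparison with arbitrary reporting rules covers only one post-treatment period.
Finally, the proof uses the quadratic form of the severity, and it does not cover the maximum violation used by \citet{RR}.

\appendix
\section{Proofs of Main Results}

\subsection{Technical Lemmas}

Put $X_j=R^{(t_0-j)}$ for $1-H\le j\le K$.
Let $\Sigma$ be the covariance matrix of $X=(X_1,\dots,X_K)$, and let $W=\operatorname{diag}(w_j)$.
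Let $\mu$ be the spectral measure on the unit circle.
For a real polynomial $a$, both $\sum_ia_iX_{j+i}$ and $\sum_ia_iX_{j-i}$ have variance $\int|a|^2\,d\mu$.
We write $\av f$ for the average of $f$ over the circle with respect to arc length, and set
\[
\ell=2\log(1/q),\qquad L=\log(e/q).
\]

Diagonalizing gives $V:=\Spre^2=\sum_{i=1}^d\lambda_i\xi_i^2$.
Here $d\le K$, the $\xi_i$ are independent standard normal variables, and the $\lambda_i$ are the positive eigenvalues of $\Sigma^{1/2}W\Sigma^{1/2}$, with sum $\sigma^2$.
For $u\ge0$, put
\[
y(u)=\sum_i\log(1+u\lambda_i),
\qquad
N(u)=uy'(u)=\sum_i\frac{u\lambda_i}{1+u\lambda_i}.
\]
Let $\E_u$ denote expectation under the law with density proportional to $e^{-uV/2}$ relative to the original law.
For $u>0$, this is the conditional law given that the noisy observations $X_j+\eta_j/\sqrt{uw_j}$, $1\le j\le K$, all vanish, where the $\eta_j$ are new independent standard normal variables.
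Hence, for any linear combination $Y$ of the violations, the variance $v_Y(u)=\E_uY^2$ is an error of linear prediction:
\begin{equation}\label{eq:var}
v_Y(u)=\min_{c\in\mathbb R^K}\Bigl\{\Var\Bigl(Y+\sum_{j=1}^Kc_jX_j\Bigr)+\sum_{j=1}^K\frac{c_j^2}{uw_j}\Bigr\}.
\end{equation}

The first lemma replaces conditioning by this change of measure.

\begin{lemma}\label{lem:tilt}
Under Assumption~\ref{a:stat}, the following hold for any weights.
\begin{enumerate}
\item[(i)] The design extrapolates at scale $\sigma$.
\item[(ii)] If $M<\sigma$, there is a unique $u>0$ with $N(u)=uM^2$. It satisfies $y(u)-N(u)\le\ell$, and the design extrapolates at scale $(\E_u\Spost^2)^{1/2}$.
\item[(iii)] If $0<x'\le x\le\sigma$, then $\Pr(\Spre\le x')\le\sqrt e\,(x'/x)\Pr(\Spre\le x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(s)=\Pr(V\le s)$.
The set $\{(\xi,s):V\le s\}$ is convex and marginals of log-concave functions are log-concave \citep{Prekopa}, so $F$ is log-concave.
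It is also smooth and strictly increasing on $(0,\infty)$.
Put $s=M^2$ and $u_1=2F'(s)/F(s)>0$.
Then $F(s-t)\le F(s)e^{-u_1t/2}$ for all $t\ge0$.

Let $U\ge0$ be integrable, and suppose that $u\mapsto\E_uU$ is completely monotone.
By Bernstein's theorem, $\E_uU=\int_{[0,\infty)}e^{-ut/2}\,m(dt)$ for a positive measure $m$.
Since $\E[Ue^{-uV/2}]=\E_uU\cdot\E e^{-uV/2}$, uniqueness of Laplace transforms gives $\E[U;V\le s]=\int F(s-t)\,m(dt)$.
Therefore
\begin{equation}\label{eq:transfer}
\E[U\mid V\le s]\le\E_{u_1}U.
\end{equation}

We apply this to $U=\mathbf 1[|Y|>x]$, where $Y$ is a nondegenerate linear combination of the violations.
Write $W^{1/2}X=Yc+X'$, where $X'$ is independent of $Y$ and has covariance $\Sigma'$.
Integrating out $X'$ gives
\[
1/v_Y(u)=1/v_Y(0)+u\,c^\top(I+u\Sigma')^{-1}c.
\]
The derivative $c^\top(I+u\Sigma')^{-2}c$ is completely monotone.
So $v_Y$ is nonincreasing, and $\exp(-a/v_Y)$ is completely monotone for each $a\ge0$ \citep[Section XIII.4]{Feller}.
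By the formula of \citet{Craig},
\[
\E_uU=\frac2\pi\int_0^{\pi/2}\exp\Bigl(-\frac{x^2}{2v_Y(u)\sin^2\phi}\Bigr)\,d\phi
\]
is completely monotone as well.
Thus, for every $u\in[0,u_1]$,
\begin{equation}\label{eq:dom}
\Pr(|Y|>x\mid V\le s)\le\Pr\bigl(\sqrt{v_Y(u)}\,|Z|>x\bigr).
\end{equation}

Fix such a $u$, and put $v_h=\E_uX_{1-h}^2$ and $\Lambda^2=H^{-1}\sum_hv_h=\E_u\Spost^2$.
Then $\Spost^2$ is a convex combination of the variables $\Lambda^2X_{1-h}^2/v_h$.
Jensen's inequality and~\eqref{eq:dom} give the first inequality of Definition~\ref{def:scale}.
For $Y=\did-\att$, we have $v_Y(u)\le\kappa^2\Lambda^2$ by~\eqref{eq:kappa}, which gives the second.
Taking $u=0$ proves (i).

Next, $F(a^2s)=(2\pi)^{-d/2}\int_{V\le s}a^de^{-a^2|\xi|^2/2}\,d\xi$.
Differentiate at $a=1$, and apply~\eqref{eq:transfer} to $U=\xi_i^2$, for which $\E_uU=1/(1+u\lambda_i)$.
This yields
\begin{equation}\label{eq:u1}
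u_1s=\sum_i\bigl(1-\E[\xi_i^2\mid V\le s]\bigr)\ge N(u_1).
\end{equation}
The function $N(u)/u$ decreases strictly from $\sigma^2$ to $0$.
So for $M<\sigma$ the solution $u$ in (ii) exists, and $u\le u_1$ by~\eqref{eq:u1}.
Also $e^{-y(u)/2}=\E e^{-uV/2}\ge qe^{-N(u)/2}$.
This proves (ii).

Finally, $N(u_1)\ge u_1\sigma^2/(1+u_1\sigma^2)$, so~\eqref{eq:u1} gives $u_1s\ge1-s/\sigma^2$.
In other words, $(\log F)'(s)\ge1/(2s)-1/(2\sigma^2)$ for all $s>0$.
Integrating proves (iii).
\end{proof}

The second lemma says that a zero-free polynomial whose modulus is usually near one has most of its mass in its first coefficients.

\begin{lemma}\label{lem:poly}
Let $Q(z)=\sum_jQ_jz^j$ be a real polynomial of degree at most $K$, with $0<|Q|\le1$ on the closed unit disc.
Put $\eps=\av{1-|Q|^2}$.
For every integer $1\le t\le K$,
\[
1-\sum_{j<t}Q_j^2\le C\eps\min\bigl\{\sqrt{K/t},\ 1+K\eps\bigr\}.
\]
\end{lemma}

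\begin{proof}
We may assume that $\eps<3/4$, since the left side is at most one.
The function $g=-\log|Q|^2$ is nonnegative and harmonic on the closed disc.
By Bernstein's inequality, $|Q'|\le K$ there.

The part of the circle where $|Q|<1/2$ is a finite union of disjoint open arcs, of total length at most $8\pi\eps/3$.
At their endpoints, $|Q|=1/2$.
Call such an arc $I$ \emph{deep} if $|Q|<1/4$ somewhere on it.
The derivative bound shows that a deep arc has length $|I|\ge1/(2K)$.
Write $g=g_*+\sum_Ig_I$ on the circle, where $g_I=g\mathbf 1_I$ and the sum is over deep arcs.
Off these arcs, $|Q|^2\ge1/16$ and so $g\le3(1-|Q|^2)$.
Hence $\av{g_*}\le3\eps$.

Let $\zeta$ be an endpoint of a deep arc $I$, and put $z=(1-\delta)\zeta$ with $\delta=1/(4K)\le|I|/2$.
Then $|Q(z)|\ge1/4$.
For $\zeta'\in I$, the Poisson kernel satisfies
\[
\frac{1-|z|^2}{|\zeta'-z|^2}\ge\frac{\delta}{\delta^2+|I|^2}\ge\frac1{5K|I|^2}.
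\]
Since $g\ge0$ and $g(z)\le\log16$, the Poisson formula gives
\begin{equation}\label{eq:arc}
\av{g_I}\le14K|I|^2.
\end{equation}
It follows that $1-Q_0^2\le g(0)=\av g\le3\eps+CK\eps^2$.
This proves the second bound in the minimum.

For the first, put $r=1-1/t$, and let $P_rf(\zeta)$ denote the Poisson integral of $f$ at $r\zeta$.
By Parseval's identity,
\[
\av{1-|Q(r\,\cdot)|^2}=\eps+\sum_{j\ge1}(1-r^{2j})Q_j^2\ge(1-e^{-2})\Bigl(1-\sum_{j<t}Q_j^2\Bigr).
\]
On the other hand,
\[
1-|Q(r\,\cdot)|^2\le\min(1,P_rg)\le P_rg_*+\sum_I\min(1,P_rg_I).
\]
If $\zeta$ is at arc distance $x>0$ from $I$, then $|\zeta'-r\zeta|\ge|\zeta'-\zeta|/2\ge x/\pi$ for all $\zeta'\in I$.
So~\eqref{eq:arc} gives $P_rg_I(\zeta)\le a_I^2/x^2$, where $a_I^2=28\pi^2|I|^2K/t$.
Consequently
\[
\av{\min(1,P_rg_I)}\le\frac{|I|+4a_I}{2\pi}\le C|I|\sqrt{K/t}.
\]
Sum over $I$, using $\sum_I|I|\le8\pi\eps/3$ and $\av{P_rg_*}\le3\eps$.
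\end{proof}

The third lemma constructs the filter.
From now on, when $M<\sigma$, the letter $u$ denotes the solution in Lemma~\ref{lem:tilt}(ii).
Put
\[
\bar u=uw_K,\qquad
\Omega=(I+\bar u\Sigma)^{-1},\qquad
\eps=\frac{\tr(I-\Omega)}K,\qquad
\bar y=\log\det(I+\bar u\Sigma).
\]
We have $\bar u\Sigma\preceq u\Sigma^{1/2}W\Sigma^{1/2}$.
The functions $x/(1+x)$ and $\log(1+x)-x/(1+x)$ are increasing on $[0,\infty)$, so comparing ordered eigenvalues gives
\begin{equation}\label{eq:flat}
K\eps\le N(u)=uM^2,
\qquad
\bar y-K\eps\le y(u)-N(u)\le\ell.
\end{equation}

\begin{lemma}\label{lem:filter}
Let $M<\sigma$.
There is a real polynomial $Q$ of degree less than $K$, with $Q_0>0$, such that:
\begin{enumerate}
\item[(a)] $\bar u\int|Q|^2\,d\mu=\eps=1-\sum_jQ_j^2$;
\item[(b)] $1-\sum_{j<t}Q_j^2\le C\eps\min\{\sqrt{K/t},\sqrt L\}$ for $1\le t\le K$;
\item[(c)] the Taylor coefficients $b_i$ of $1/Q$ satisfy $\bigl(\sum_{i<h}|b_i|\bigr)^2\le e\,q^{-2\nu_h/K}$ for $h\ge1$.
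\end{enumerate}
\end{lemma}

\begin{proof}
For $|z|=1$, let $e_z=K^{-1/2}(z,\dots,z^K)^\top$.
For any real symmetric matrix $A$,
\[
\av{e_z^*Ae_z}=\frac{\tr A}K,
\qquad
\int e_z^*Ae_z\,d\mu(z)=\frac{\tr(A\Sigma)}K.
\]
The function $e_z^*\Omega e_z$ is an even trigonometric polynomial of degree less than $K$, with values in $(0,1]$.
By the Fej\'er--Riesz theorem, it equals $|Q(z)|^2$ for a real polynomial $Q$ of the same degree, with $Q_0>0$ and no zeros in the closed disc.
The two trace identities give (a).

Let $g=-\log|Q|^2$.
Jensen's inequality gives $g(z)\le e_z^*(-\log\Omega)e_z$ on the circle.
By~\eqref{eq:flat},
\begin{equation}\label{eq:entropy}
1-Q_0^2\le-\log Q_0^2=\av g\le\bar y/K\le\eps+\ell/K.
\end{equation}
Combine this with Lemma~\ref{lem:poly} and the inequality $1+\min\{K\eps,\ell/(K\eps)\}\le1+\sqrt\ell\le3\sqrt L$.
This gives (b).

For $h=1$, (c) follows from~\eqref{eq:entropy} and $\eps\le1$.
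In general, $1/Q(z)=\exp(\hat g_0/2+\sum_{j\ge1}\hat g_jz^j)$, where the $\hat g_j$ are the Fourier coefficients of $g$.
The first $h$ Taylor coefficients involve only $\hat g_0,\dots,\hat g_{h-1}$, and the $\ell^1$ norm of coefficients is submultiplicative.
Hence
\[
\Bigl(\sum_{i<h}|b_i|\Bigr)^2\le\exp\Bigl(\sum_{|j|<h}|\hat g_j|\Bigr).
\]
Write $g=\varphi+\psi$ with $\varphi=1-|Q|^2$.
Then $\psi\ge\varphi^2/2$, and $\av\psi\le\ell/K$ by~\eqref{eq:entropy}.
Put $x=(2h-1)\ell/K$.
Use Cauchy--Schwarz and Parseval for $\varphi$, and $|\hat\psi_j|\le\av\psi$ for $\psi$.
This gives
\[
\sum_{|j|<h}|\hat g_j|\le\sqrt{2x}+x\le\tfrac12+2x\le\tfrac12+\frac{8h}K\log(1/q),
\]
which proves (c).
\end{proof}

\subsection{Conditional Extrapolation (Theorem~\ref{thm:main})}

\begin{proof}
By Lemma~\ref{lem:tilt}, it suffices to take $M<\sigma$ and bound $\E_uX_{1-h}^2$ for each $h\le H$.
With $Q$ and $b_i$ from Lemma~\ref{lem:filter}, put $B=\sum_{i<h}|b_i|$ and
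\[
a(z)=Q(z)\sum_{i<h}b_iz^i=1+\sum_{j=1}^{K-1}c_jz^{h-1+j},
\qquad
c_j=\sum_{i<h}b_iQ_{j+h-1-i}.
\]
The weights satisfy $1/w_j\le j^\theta K^{1-\theta}/(1-\theta)$.
By Lemma~\ref{lem:filter}(a) and~\eqref{eq:flat},
\[
\Var\Bigl(X_{1-h}+\sum_jc_jX_j\Bigr)=\int|a|^2\,d\mu\le\frac{B^2\eps}{uw_K}\le\frac{B^2M^2}{1-\theta}.
\]
Each index $j+h-1-i$ is at least $j$.
So Minkowski's inequality gives $\sum_jj^\theta c_j^2\le B^2\sum_{j\ge1}j^\theta Q_j^2$.
Now sum by parts, with the convention $0^\theta=0$, and use Lemma~\ref{lem:filter}(b):
\begin{align*}
\sum_{j\ge1}j^\theta Q_j^2
&\le C\eps\sum_{t=1}^K\bigl(t^\theta-(t-1)^\theta\bigr)\min\{\sqrt{K/t},\sqrt L\}\\
&\le C\eps K^\theta\Bigl(L^{1/2-\theta}+\theta\int_{1/L}^1x^{\theta-3/2}\,dx\Bigr)
\le C_\theta\,\eps K^\theta\rho_\theta(q)^2.
\end{align*}
The middle step compares the sum with the integral of the nonincreasing function $\min(x^{-1/2},\sqrt L)$ against $d(x^\theta)$.
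Since $K\eps\le uM^2$, we obtain $\sum_jc_j^2/(uw_j)\le C_\theta B^2\rho_\theta(q)^2M^2$.
Equation~\eqref{eq:var} and Lemma~\ref{lem:filter}(c) now give
\[
\E_uX_{1-h}^2\le C_\theta\,q^{-2\nu_H/K}\rho_\theta(q)^2M^2.\qedhere
\]
\end{proof}

\subsection{The Leading Constant (Theorem~\ref{thm:exp})}

\begin{proof}
Again take $M<\sigma$, and write $N=N(u)$.
Put $\delta=K^{-3/4}$, and extend $p_j=uw_j$ to all $1-H\le j\le K$ by $p_j=p_0(1+\delta)^{-j}$.
Since $\sum_{j\ge1}(1+\delta)^{-j}=1/\delta$, we have $p_0\ge u\delta$.
Also $(1+\delta)^H\le e^\Delta$.

Let $D[i,k]$ be the log determinant of the covariance matrix of the noisy observations $\sqrt{p_j}X_j+\eta_j$, $i\le j\le k$.
Adding a block of observations increases $D$ by $\log\det(I+A)$, where $A$ is the conditional covariance of the new variables $\sqrt{p_j}X_j$ given the old observations.
We compute $D[1-H,K]$ in two orders.

Starting from $D[1,K]=y(u)$ and using $\det(I+A)\ge1+\tr A$, we get
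\[
D[1-H,K]\ge y(u)+\log\bigl(1+u\delta H\,\E_u\Spost^2\bigr).
\]
In the other order, stationarity and the concavity of $y$ give
\[
D[1-H,K-H]=y\bigl(u(1+\delta)^H\bigr)\le y(u)+e^\Delta H\delta N.
\]
Add the indices $k=K-H+1,\dots,K$ one at a time.
At each step, the observations at $k-1,\dots,k-K$ are available, each with $p_j\ge\bar u$, while $p_k\le e^\Delta\bar u$.
Predict $X_k$ with the filter $Q/Q_0$.
By Lemma~\ref{lem:filter}, the increase in $D$ is at most
\[
e^\Delta Q_0^{-2}\Bigl(\bar u\int|Q|^2d\mu+\sum_{j\ge1}Q_j^2\Bigr)
=e^\Delta\,\frac{1-Q_0^2}{Q_0^2}\le C\eps\sqrt L\le C\Delta\,\delta N.
\]
Here we used $\eps\le N/K$, and $Q_0^{-2}\le e\,q^{-2/K}\le e^3$, which holds because $L\le\sqrt K$.
Comparing the two orders,
\[
\log\bigl(1+u\delta H\,\E_u\Spost^2\bigr)\le(1+C\Delta)H\delta N.
\]
Finally, apply $-\log(1-x)-x\ge x^2/2$ to each $x=u\lambda_i/(1+u\lambda_i)$.
This gives $\ell\ge y(u)-N\ge N^2/(2K)$, so $H\delta N\le2\Delta$.
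Exponentiating the last display therefore yields $\E_u\Spost^2\le(1+C\Delta)N/u=(1+C\Delta)M^2$.
\end{proof}

\subsection{An Explicit Bound (Proposition~\ref{prop:explicit})}

\begin{proof}
Take $M<\sigma$, and note that $\bar u=u/(KA_K)$.
Let $\Sigma_+$ be the covariance matrix of $(X_0,\dots,X_K)$.
Let $a=(1,a_1,\dots,a_K)$ minimize $a^\top(I+\bar u\Sigma_+)a$, and call the minimum $r$.
With $\tilde a$ the reversal of $a$, block inversion at either end of this Toeplitz matrix gives
\[
(I+\bar u\Sigma_+)^{-1}=(0\oplus\Omega)+aa^\top/r=(\Omega\oplus0)+\tilde a\tilde a^\top/r.
\]
Thus $\Omega_{j+1,j+1}-\Omega_{jj}=(a_j^2-a_{K-j}^2)/r$ for $0\le j<K$, where $\Omega_{00}=0$.
Summing gives $r\tr\Omega=\sum_{j=0}^K(K-2j)a_j^2$, and so
\[
rK\eps=K\bar u\,a^\top\Sigma_+a+2\sum_jja_j^2.
\]
Since $1/(uw_j)\le2j/(K\bar u)$, equations~\eqref{eq:var} and~\eqref{eq:flat} give $\E_uX_0^2\le r\eps/\bar u\le A_KrM^2$.

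The number $r$ is the error variance in predicting the stationary sequence $\sqrt{\bar u}X_j+\eta_j$ from $K$ adjacent terms on one side.
The determinant $e^{\bar y}$ is the product of the corresponding variances for $0,\dots,K-1$ terms, each at least $r$.
So $r\le e^x$, where $x=\bar y/K$.
The arithmetic--geometric mean inequality gives $1-\eps\ge e^{-x}$.
By~\eqref{eq:flat}, $x+e^{-x}-1\le\ell/K$, and therefore $r\le r_K(q)$.
\end{proof}

\subsection{The Sensitivity Parameter (Theorem~\ref{thm:phase})}

\begin{proof}[Proof of the upper bound]
Fix a law and a threshold with $q\ge q_0$.
Define $M_k$ by $\Pr(\Spre\le M_k)=2^{-k}q$, so that $M_0=M$.
Lemma~\ref{lem:tilt}(iii), applied with $x=\min(M_k,\sigma)$, gives
\[
M_{k+1}\ge\frac{\min(M_k,\sigma)}{2\sqrt e}.
\]
Let $J$ be the least integer with $2^{-J}\le\alpha/2$.
For $k<J$, the passing probability at threshold $M_k$ exceeds $\alpha q_0/2$.
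Because $H\le K$ and $q_0\ge e^{-K/H}$, Theorem~\ref{thm:main} gives extrapolation at scale $A\min(M_k,\sigma)$ for that threshold, where $A=C_{\theta,\alpha}\,\rho_\theta(q_0)$.
By Markov's inequality and $\E e^{Z^2/4}=\sqrt2$,
\[
\Pr(\Spost>\gamma\Spre,\ M_{k+1}<\Spre\le M_k)\le2^{-k}q\sqrt2\,\exp\Bigl(-\frac{\gamma^2}{16eA^2}\Bigr).
\]
Take $\gamma^2=16eA^2\log(4\sqrt2/\alpha)$.
The sum over $k<J$ is then at most $\alpha q/2$.
The remaining event $\{\Spre\le M_J\}$ also has probability at most $\alpha q/2$.
\end{proof}

\begin{proof}[Proof of the lower bound]
If all violations equal one normal variable, then $\Spost=\Spre$.
So $\Gamma_\theta\ge1$, and it remains to treat $\theta<1/2$.

Let $k\ge1$ be an integer with $d=4k+1\le K$.
Let $\xi\in\mathbb R^d$ be standard normal, and put $X_j=f(j/K)$, where
\[
f(\phi)=\xi_0+\sqrt2\sum_{m=1}^{2k}(\xi_m\cos m\phi+\xi_{-m}\sin m\phi).
\]
This sequence is stationary with variance $d$.
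Write $V=\xi^\top A\xi$, so that $\tr A=d$.
We choose $M^2$ to be the least eigenvalue of $A$.
In particular, $M\le1$.

\emph{The passing probability.}
Put $n=\lfloor K/d\rfloor\ge K/(2d)$.
For $1\le r\le n$, consider the angles $\phi_m=(r+mn)/K\in(0,1]$, $0\le m<d$.
They satisfy $|e^{i\phi_m}-e^{i\phi_{m'}}|\ge|m-m'|/(\pi d)$.
Since $e^{2ik\phi}f(\phi)$ is a polynomial of degree at most $d-1$ in $e^{i\phi}$, Lagrange interpolation gives
\[
|\xi|\le\sup|f|\le\max_m|f(\phi_m)|\sum_{m=0}^{d-1}\frac{(2\pi d)^{d-1}}{m!\,(d-1-m)!}\le(4\pi e)^d\max_m|f(\phi_m)|.
\]
Square, sum over $r$, and use $w_j\ge1/(2K)$.
We obtain $M^2\ge(4\pi e)^{-2d}/(4d)$.
The test passes if every coordinate of $\xi$ is at most $M/d$ in absolute value.
Hence $q\ge(cM/d)^d\ge e^{-C_1k^2}$ for an absolute constant $C_1\ge5$.

\emph{A path that is large after treatment.}
The function
\[
P(x)=\frac{\sin\bigl((2k+1)\arcsin\sqrt x\bigr)}{(2k+1)\sqrt x}
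\]
is a polynomial of degree $k$, with $P(0)=1$ and all its zeros in $(0,1)$.
So $f_*(\phi)=P(\sin\phi)^2$ is a possible value of $f$.
It satisfies $f_*\ge1$ on $[-1,0]$ and $0\le f_*(\phi)\le\min\{1,1/(k^2\phi)\}$ on $(0,1]$.
As $w_j\le j^{-\theta}K^{\theta-1}$,
\[
\sum_jw_jf_*(j/K)^2\le\int_0^\infty x^{-\theta}\min\{1,(k^2x)^{-2}\}\,dx\le3k^{2\theta-2}.
\]
In the coordinates $\zeta=A^{1/2}\xi$, we have $\Spre=|\zeta|$ and $X_{1-h}=v_h^\top\zeta$ for fixed vectors $v_h$.
Evaluating at $f_*$ shows that $|v_h|^2/d\ge k^{1-2\theta}/15$ for all $h\le H$.

\emph{The conditional law.}
Passing implies $|\xi|\le1$.
So the conditional density of $\zeta$ is at most $\sqrt e$ times the uniform density on the ball of radius $M$.
A coordinate of a uniform unit vector in $\mathbb R^d$, $d\ge3$, has density at most $\sqrt{d/(2\pi)}$.
Therefore, for each $\delta>0$ and $h\le H$,
\[
\Pr\bigl(|X_{1-h}|\le\delta k^{1/2-\theta}\Spre/4\bigm|\Spre\le M\bigr)\le2\delta.
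\]
If $\Spost\le\delta k^{1/2-\theta}\Spre/6$, then at least half of these $H$ events occur.
By Markov's inequality, this has conditional probability at most $4\delta$.
Taking $\delta=(1-\alpha)/5$ shows that $\Gamma_\theta(q_0,\alpha)\ge(1-\alpha)k^{1/2-\theta}/30$ whenever $e^{-C_1k^2}\ge q_0$.

Choose $k=\lfloor\sqrt{\log(1/q_0)/C_1}\rfloor$.
If $k\ge1$, then $d\le C_1k^2\le K$, so the construction applies and gives the claim.
If $k=0$, then $\rho_\theta(q_0)$ is bounded and $\Gamma_\theta\ge1$ suffices.
\end{proof}

\subsection{Arbitrary Reporting Rules (Theorem~\ref{thm:opt})}

\begin{proof}
Put $\sigma=(2q_0)^{-1/K}\ge1$.
The density of $\mathcal N(0,\sigma^2I_K)$ is everywhere at least $\sigma^{-K}$ times that of $\mathcal N(0,I_K)$.
So independent $\mathcal N(0,\sigma^2)$ violations are accepted with probability at least $q_0$, and the coverage requirement applies to them.

Given the pre-treatment violations, $\did$ is distributed as $\att+\sigma Z$.
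Average the conditional coverage over $\att\in[-a,a]$, and exchange the order of integration.
For each value of $\did$, the integral of the likelihood over the reported interval is at most $\Pr(\sigma|Z|\le B)$.
Splitting according to whether $|\did|\le a+\sqrt a$, we obtain
\[
1-\alpha\le(1+a^{-1/2})\Pr(\sigma|Z|\le B)+\Pr(\sigma|Z|>\sqrt a).
\]
Letting $a\to\infty$ gives $B\ge z_\alpha\sigma$.
\end{proof}

\end{document}
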